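# How many regimes fit on one grid? Changes of coordinates in Markov chain approximations for optimal stopping of switching diffusions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal stopping; Switching diffusions; Markov chain approximation; Diagonal dominance; Factor width

**Abstract.** The standard Markov chain approximation of a switching diffusion needs the covariance matrices of all regimes to be diagonally dominant in one system of coordinates. We ask when such coordinates exist. We consider $m$ regimes in $\mathbb R^d$ with constant positive definite covariance matrices, and chains that use the same lattice in every regime. Suitable coordinates always exist exactly when $d=1$, $m\le2$, or $(d,m)=(2,3)$. In all other cases, each finite stencil fails on an open set of covariance matrices, whatever the lattice. If jumps may span any number of cells but change at most $k$ coordinates, the worst case requires $k>(1-\sqrt{2/m})\,d$. The best guaranteed saving $d-k$ is asymptotic to $d\sqrt{2/m}$ when $m\to\infty$ and $m=o(d^2)$. Three regimes with condition numbers at most 3 can already force $k$ to be proportional to $d$. For each of these obstructions we construct a stopping problem on which every chain with the given stencil, vanishing steps, and bounded drift and switching rates fails to converge uniformly to the value function.

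## 1. Introduction

Optimal stopping problems for systems that switch between regimes arise in quickest detection, fault diagnosis and finance. They seldom have explicit solutions. The usual numerical method replaces the system by a Markov chain on a grid, with matching local means and covariances. It is developed in Kushner and Dupuis [1] and was extended to switching diffusions by Song et al. [2].

Transition probabilities must be nonnegative, and this restricts the covariances that a given set of moves can produce. On a fixed grid the restriction is well understood. Motzkin and Wasow [3] showed that no finite stencil serves all positive definite matrices. Kocan [4] and Reisinger [5] estimated how far the chain must jump, and Bonnans and Zidani [6] described the cone of matrices that a stencil produces. For one constant covariance matrix, however, the difficulty disappears when the grid is aligned with it.

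Our question comes from Ernst et al. [7], who approximate optimal stopping problems for switching diffusions by a chain on the product of one grid with the set of regimes. Their condition (3.7) asks the covariance matrix $C(i)=(c_{jr}(i))$ of every regime $i$ to satisfy

$$c_{jj}(i)\ge\sum_{r\ne j}|c_{jr}(i)|,\qquad j=1,\dots,d. \tag{1.1}$$

They note that this condition depends on the coordinates. With switching, a single choice of coordinates must serve all regimes. How many regimes can it serve? When it cannot, how much richer must the moves be?

Call a chain of *width $k$* if each move changes at most $k$ lattice coordinates. The chain of [7] has width 2. For $m$ regimes with constant positive definite covariance matrices and a common lattice, we prove the following.

(A) A linear change of coordinates always achieves (1.1) if and only if $d=1$, $m\le2$, or $(d,m)=(2,3)$. Otherwise no finite stencil chosen in advance is sufficient (Theorem 4.2).

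(B) Put $n=d-k+1\ge2$. Width $k$ is always attainable if $m\binom n2\le(1-4\sqrt{n/d})\,d^2$, and fails on an open set if $m\binom n2>d(d-1)$ (Theorems 3.7 and 4.3). The bounds agree asymptotically as $n/d\to0$. Two regimes need only width 1, while three can need more than $0.18\,d$.

(C) Strong anisotropy is not the cause. Three matrices within distance $O(d^{-1/2})$ of the identity can violate (1.1) in all coordinates, and this order is sharp. At a fixed distance, they can require width proportional to $d$ (Theorem 4.5 and Proposition 4.6).

(D) Each obstruction prevents uniform convergence of the value functions for some running cost. This holds even for chains that do not try to match covariances, provided their steps vanish and their drift and switching rates are bounded (Theorem 5.1).

The matrices produced by width $k$ are those of factor width at most $k$, introduced by Boman et al. [8]. The bounds of Blekherman et al. [9], Johnston et al. [10], and Song and Parrilo [11] concern a basis, or a family of subspaces, fixed before the matrix is given. Ahmadi and Hall [12] adapt the basis to one matrix at a time. For several matrices, earlier work treats exact or approximate diagonalization by congruence; see Wang and Jiang [13]. Closest in spirit are Eldan, Nazarov and Peres [14], who ask how many matrices one congruence can make spectrally balanced. Our lower bounds hold for every basis chosen after all the matrices are known, however ill-conditioned. We know of no earlier result of this kind for diagonal dominance or factor width.

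Section 2 states the stopping problem. Section 3 constructs chains and grids. Section 4 proves the obstructions, and Section 5 transfers them to value functions. Section 6 gives an explicit example and discusses what remains open.

## 2. Formulation and basic setup

Let $\alpha(\cdot)$ be a continuous-time Markov chain on $\mathcal M=\{1,\dots,m\}$ with generator $(q_{i\ell})$. Let $B(\cdot)$ be an independent $d$-dimensional Brownian motion, and consider

$$dX(t)=F(X(t),\alpha(t))\,dt+G(\alpha(t))\,dB(t). \tag{2.1}$$

We assume the following throughout.

**(H)** Each $F(\cdot,i)$ is bounded and Lipschitz, each $G(i)$ is a constant invertible matrix, and each discount rate $\lambda(i)$ is positive.

A prime denotes transpose. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $C(i)=G(i)G(i)'$ and $\mathbf C=(C(1),\dots,C(m))$. A *tuple* means such a list of positive definite matrices.

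Let $\mathcal O$ be a nonempty bounded open set, and let $\tau_0$ be the exit time of $X$ from it. For a running cost $H$ continuous on $\overline{\mathcal O}\times\mathcal M$, the value function is

$$V(x,i)=\inf_{\tau\le\tau_0}\mathbb E_{x,i}\int_0^\tau e^{-\Lambda(t)}H(X(t),\alpha(t))\,dt,\qquad \Lambda(t)=\int_0^t\lambda(\alpha(s))\,ds. \tag{2.2}$$

On a smooth function $\psi$ that does not depend on the regime, the generator acts by

$$\mathcal L\psi(y,i)=\nabla\psi(y)'F(y,i)+\tfrac12\operatorname{tr}[\nabla^2\psi(y)C(i)].$$

## 3. Markov chain approximation

### 3.1. Discrete grids and stencils

A *stencil* is a set $\mathcal V=-\mathcal V\subset\mathbb Z^d$ containing $0$ and the unit vectors $e_1,\dots,e_d$. The main examples are

$$\mathcal D=\{0,\ \pm e_j,\ \pm e_j\pm e_r:\ j\ne r\},\qquad \mathcal W_k=\{v\in\mathbb Z^d:\ v\text{ has at most $k$ nonzero entries}\}.$$

**Definition 3.1.** A *$\mathcal V$-scheme* is a family, indexed by $h\to0$, of Markov chains $(\xi^h_n,\alpha^h_n)$ with interpolation intervals $\Delta t^h(y,i)>0$. The state space is $S_h\times\mathcal M$, where $S_h=T_h\mathbb Z^d$, $T_h$ is invertible, and $\|T_h\|\to0$. The increment $\Delta\xi^h=\xi^h_1-\xi^h_0$ lies in $T_h\mathcal V$. We require that $|\Delta\xi^h|\to0$ and $\Delta t^h\to0$ uniformly, and that for some constant $K$,

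$$|\mathbb E_{y,i}\Delta\xi^h|+\mathbb P_{y,i}(\alpha^h_1\ne i)\le K\Delta t^h(y,i). \tag{3.1}$$

The scheme is *locally consistent* if, uniformly in the state and for $\ell\ne i$,

$$\mathbb E_{y,i}\Delta\xi^h=(F(y,i)+o(1))\Delta t^h,\quad \operatorname{Cov}_{y,i}\Delta\xi^h=(C(i)+o(1))\Delta t^h,\quad \mathbb P_{y,i}(\alpha^h_1=\ell)=(q_{i\ell}+o(1))\Delta t^h.$$

The chain of [7] is a $\mathcal D$-scheme with $T_h=hI$. We allow the shape of the lattice to vary with $h$. The value function $V^h$ of a scheme vanishes outside $\mathcal O$, and on $S_h\cap\mathcal O$ it solves

$$V^h(y,i)=\min\Big\{e^{-\lambda(i)\Delta t^h(y,i)}\,\mathbb E_{y,i}V^h(\xi^h_1,\alpha^h_1)+H(y,i)\Delta t^h(y,i),\ 0\Big\}. \tag{3.2}$$

Let $\mathcal K(\mathcal V)$ be the closed convex cone generated by $\{vv':v\in\mathcal V\}$. Let $\widehat{\mathcal V}$ be the closure of the set of real multiples of vectors in $\mathcal V$. By compactness and Carathéodory's theorem, $\mathcal K(\mathcal V)$ consists of the sums of $d(d+1)/2$ matrices $vv'$ with $v\in\widehat{\mathcal V}$.

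The cone $\mathcal K(\mathcal D)$ consists of the symmetric matrices satisfying (1.1) [15]. The set $\widehat{\mathcal W}_k$ consists of all real vectors with at most $k$ nonzero entries, so $\mathcal K(\mathcal W_k)$ is the cone of factor width at most $k$.

**Definition 3.2.** A tuple $\mathbf C$ *fits* $\mathcal V$ if there is one invertible $T$ with $C(i)\in T\mathcal K(\mathcal V)T'$ for all $i$. It is *obstructed* for $\mathcal V$ if

$$\delta_{\mathcal V}(\mathbf C):=\inf_{T\text{ invertible}}\ \max_i\ \operatorname{dist}_F\big(C(i),\,T\mathcal K(\mathcal V)T'\big)>0.$$

Since $\delta_{\mathcal V}$ is Lipschitz, the obstructed tuples form an open set. A tuple that is not obstructed is a limit of tuples that fit.

### 3.2. Construction of the Markov chains

The next lemma is the cone criterion of [6], with the lattice left free.

**Lemma 3.3.** *If $\mathbf C$ fits $\mathcal V$, there is a locally consistent $\mathcal V$-scheme. If $\mathbf C$ is obstructed for $\mathcal V$, there is none.*

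**Proof.** Suppose that $\mathbf C$ fits with the matrix $T$, and take $T_h=hT$. Choose finite sums $C^h(i)=\sum_{v\in\mathcal V\setminus\{0\}} w^h_{iv}\,Tvv'T'$ with $w^h_{iv}\ge0$ and $C^h(i)\to C(i)$. Let the convergence be slow enough that $r_h=\max\{h|Tv|:w^h_{iv}>0\text{ for some }i\}\to0$. From $(y,i)$, assign

- rate $w^h_{iv}/(2h^2)$ to each of $(y\pm hTv,i)$;
- rate $(T^{-1}F(y,i))_j^{\pm}/h$ to $(y\pm hTe_j,i)$;
- rate $q_{i\ell}$ to $(y,\ell)$ for $\ell\ne i$.

Let $\Delta t^h$ be the reciprocal of the total rate, and multiply the rates by $\Delta t^h$ to obtain probabilities. The total rate is at least $\operatorname{tr}C^h(i)/r_h^2$, so $\Delta t^h\to0$. The mean increment is $F\Delta t^h$, and the second moment is $(C^h(i)+O(h))\Delta t^h$. This gives local consistency.

Conversely, in a locally consistent scheme, $\mathbb E_{0,i}[\Delta\xi^h(\Delta\xi^h)']/\Delta t^h$ lies in $T_h\mathcal K(\mathcal V)T_h'$ and tends to $C(i)$. Hence $\delta_{\mathcal V}(\mathbf C)=0$. □

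**Proposition 3.4.** *If $d=1$ or $m\le2$, every tuple fits $\mathcal W_1$, and hence $\mathcal D$. If $(d,m)=(2,3)$, every tuple fits $\mathcal D$.*

**Proof.** Two positive definite matrices are simultaneously diagonalizable by congruence, which gives the first assertion.

For the second, normalize the traces to one. The positive semidefinite $2\times2$ matrices of trace one form a disc, whose boundary consists of the matrices of rank one. Any three points of the disc lie in an inscribed triangle. This is clear if they are collinear. Otherwise, take a point $o$ inside their triangle and extend the rays from $o$ through the three points to the circle. The endpoints span a triangle containing $o$, and therefore containing the three points.

The vertices of the inscribed triangle are positive multiples of $v_av_a'$, $a=1,2,3$, with the $v_a$ pairwise independent. Rescale so that $v_3=v_1+v_2$, and take $T=(v_1\ v_2)$. □

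### 3.3. Construction of the grid for many regimes

We obtain width $d-n+1$ by creating diagonal blocks of size $n$.

**Lemma 3.5.** *A positive definite matrix $M$ with a diagonal $n\times n$ principal submatrix belongs to $\mathcal K(\mathcal W_{d-n+1})$.*

**Proof.** Let $A$ be the index set of the submatrix. For $a\in A$, the vector $Me_a$ is supported on $\{a\}\cup A^c$. The remainder $M-\sum_{a\in A}Me_ae_a'M/M_{aa}$ is a Schur complement padded with zeros. It is positive semidefinite and supported on $A^c\times A^c$. □

**Lemma 3.6.** *Let $n\ge2$, $d>2n$ and $g,s\ge1$ be integers with*

$$n(g+2)+\frac{(g+1)\,s\,n(n-1)}{2(d-2n)}\le d. \tag{3.3}$$

*Then there are $n$-element sets $A_{\gamma p}\subset\{1,\dots,d\}$, for $0\le\gamma\le g$ and $1\le p\le s$, with two properties.*

(i) *For each $p$, the sets $A_{0p},\dots,A_{gp}$ are disjoint.*

(ii) *For each $j$, the set $E_j=\{(\gamma,p,l):\ l<j\text{ and }l,j\in A_{\gamma p}\}$ has at most $d-n$ elements.*

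**Proof.** List the labels $(\gamma,p)$ lexicographically, so that any $s$ consecutive labels have distinct values of $p$. Put $b_0=s$ and $b_r=\min\{s,\lfloor(d-n)/r\rfloor\}$ for $1\le r<n$. In round $r=0,\dots,n-1$, cut the list into $\lceil(g+1)s/b_r\rceil$ consecutive blocks of length at most $b_r$. For each block, put the smallest unused positive integer into all the sets of that block.

Property (i) holds because $b_r\le s$. An integer $j$ introduced in round $r$ lies in at most $b_r$ sets, each with exactly $r$ smaller elements. Thus $|E_j|\le rb_r\le d-n$. Finally, $1/b_r\le1/s+r/(d-2n)$, so the number of integers used is at most the left side of (3.3). □

**Theorem 3.7.** *Let $1\le k<d$ and $n=d-k+1$. If*

$$m\binom n2\le\big(1-4\sqrt{n/d}\big)\,d^2,$$

*then every tuple fits $\mathcal W_k$.*

We choose the basis one vector at a time, as in the orthogonal representations of Lovász, Saks and Schrijver [16]. The difficulty is that the vectors must be independent for every tuple, including nongeneric ones. We overcome it by splitting off a small number of auxiliary matrices.

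**Proof. Step 1: Parameters.** Put $\theta=\sqrt{n/d}$ and $\mu=d^2/\binom n2$. Then $\mu\ge2\theta^{-4}$, and the hypothesis forces $\theta<1/4$. Let

$$g=\lceil1/\theta\rceil,\qquad s=\Big\lfloor\frac{\mu(1-2\theta^2)(1-\theta-3\theta^2)}{g+1}\Big\rfloor .$$

Since $n(g+2)\le d(\theta+3\theta^2)$, condition (3.3) holds. Using $g/(g+1)\ge1-\theta$ and $g\le2/\theta\le\mu\theta^3$, we obtain

$$gs\ge\mu(1-2\theta-5\theta^2-\theta^3)\ge\mu(1-4\theta)\ge m.$$

Take the sets of Lemma 3.6. After adding copies of $I$ if necessary, label the given matrices $C_{\gamma p}$, with $1\le\gamma\le g$ and $1\le p\le s$.

**Step 2: Vectors that depend polynomially on the data.** Let $\mathbf M=(M_{\gamma p})$, $0\le\gamma\le g$, be any family of symmetric matrices. Define $u_1,\dots,u_d$ recursively. If $E_j$ is empty, put $u_j=e_j$. Otherwise let $R_j$ be the matrix with rows $u_l'M_{\gamma p}$, $(\gamma,p,l)\in E_j$, and put

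$$u_j=\det(R_jR_j')\,e_j-R_j'\operatorname{adj}(R_jR_j')\,R_je_j. \tag{3.4}$$

Then $R_ju_j=0$. So, with $U=(u_1\cdots u_d)$, the principal submatrix of $U'M_{\gamma p}U$ on $A_{\gamma p}$ is diagonal.

Multiplying one row of $R_j$ by $t$ multiplies (3.4) by $t^2$. By induction, each $u_j$ is a homogeneous polynomial in $\mathbf M$. Hence $f(\mathbf M)=\det U$ is a homogeneous polynomial, of degree $\nu$ say.

**Step 3: A family with $f\ne0$.** For symmetric matrices $P=(P_1,\dots,P_s)$, define $\mathbf M^0(P)$ by $M_{0p}=P_p$ and $M_{\gamma p}=-P_p$ for $\gamma\ge1$. Let $\mathcal P$ be the linear space of those $P$ for which $P_p$ vanishes on $A_{\gamma p}\times A_{\gamma p}$ for all $\gamma$ and $p$.

Fix $j$. We claim that the rows $e_l'P_p$, $(\gamma,p,l)\in E_j$, are independent for some $P\in\mathcal P$. By (ii), we can assign distinct indices $b$ to the triples $(\gamma,p,l)\in E_j$, with $b\notin A_{\gamma p}$. Set $(P_p)_{lb}=(P_p)_{bl}=1$ for each triple, and set all other entries to zero. By (i), $P\in\mathcal P$, and for each $p$ at most one $\gamma$ occurs in $E_j$. The rows in question are therefore the distinct vectors $e_b'$, which proves the claim.

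Independence is the nonvanishing of a polynomial on $\mathcal P$. Thus one $P\in\mathcal P$ works for all $j$. Apply Step 2 to $\mathbf M^0(P)$. If $u_l$ is a nonzero multiple of $e_l$ for every $l<j$, then $R_j$ has independent rows and $R_je_j=0$. By (3.4), $u_j$ is a nonzero multiple of $e_j$. Induction gives $f(\mathbf M^0(P))\ne0$.

**Step 4: Splitting.** Define $\mathbf M(P)$ by $M_{0p}=P_p$ and $M_{\gamma p}=C_{\gamma p}-P_p$ for $\gamma\ge1$. By homogeneity,

$$t^{-\nu}f(\mathbf M(tP))\to f(\mathbf M^0(P))\quad\text{as }t\to\infty.$$

So $P\mapsto f(\mathbf M(P))$ is a nonzero polynomial on the space of all $s$-tuples of symmetric matrices. It cannot vanish identically on the nonempty open set where all the $M_{\gamma p}$ are positive definite. Choose $P$ in that set with $U$ invertible. Lemma 3.5 gives

$$U'C_{\gamma p}U=U'M_{\gamma p}U+U'M_{0p}U\in\mathcal K(\mathcal W_k).$$

Take $T=(U')^{-1}$. □

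## 4. Obstructions to Markov chain approximation

### 4.1. Strongly anisotropic regimes

The cones $\mathcal K(\mathcal D)$ and $\mathcal K(\mathcal W_k)$, $k\ge2$, have interior points, so counting parameters of matrices gives no obstruction. We instead let the matrices degenerate to flags and count parameters there. Such counts for configurations of flags are classical; see [17].

For an invertible matrix $S$, let $[S]$ be the flag whose $r$th subspace is spanned by the first $r$ columns of $S$. The flags form a compact algebraic manifold $\mathrm{Fl}$ of dimension $\binom d2$. For $\mathcal V$ finite or equal to $\mathcal W_k$, define the semialgebraic sets

$$\mathcal Y=\{[S]:\text{ the columns of $S$ lie in }\widehat{\mathcal V}\},\qquad \mathcal Z=\{(T\Phi_1,\dots,T\Phi_m):\ T\text{ invertible},\ \Phi_i\in\mathcal Y\}.$$

We use three facts about semialgebraic sets and maps [18, Chapter 4]. Closure preserves dimension. Images do not increase it. If all fibers of a map have dimension at most $e$, the dimension of the domain exceeds that of the image by at most $e$.

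**Lemma 4.1.** *If $\dim\mathcal Z<m\binom d2$, some tuple is obstructed for $\mathcal V$.*

**Proof.** Choose orthogonal matrices $O_1,\dots,O_m$ such that $([O_1],\dots,[O_m])$ lies outside the closure of $\mathcal Z$. Put

$$D_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d),\qquad C_\varepsilon(i)=O_iD_\varepsilon^2O_i'.$$

We show that $\mathbf C_\varepsilon$ is obstructed for all small $\varepsilon>0$.

Suppose that this fails along a sequence $\varepsilon\to0$. Then there are invertible $T_\varepsilon$ and vectors $x_{ia}\in T_\varepsilon\widehat{\mathcal V}$, $1\le a\le d(d+1)/2$, with

$$\Big\|\sum_ax_{ia}x_{ia}'-C_\varepsilon(i)\Big\|\le\varepsilon^{2d+1}.$$

Fix $i$ and put $y_a=D_\varepsilon^{-1}O_i'x_{ia}$. Then $\sum_ay_ay_a'\to I$. Along a subsequence, the $y_a$ converge to vectors that span $\mathbb R^d$.

We can select and order $d$ of the limit vectors so that their matrix has nonzero leading principal minors. Indeed, the first $r$ coordinates of the limit vectors span $\mathbb R^r$, so the selection can be extended at each stage $r$. For small $\varepsilon$, the matrix of the corresponding $y_a$ therefore factors as $L_\varepsilon R_\varepsilon$. Here $L_\varepsilon$ is bounded and lower triangular with unit diagonal, and $R_\varepsilon$ is invertible and upper triangular.

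The corresponding $x_{ia}$ are the columns of

$$O_i\,(D_\varepsilon L_\varepsilon D_\varepsilon^{-1})\,(D_\varepsilon R_\varepsilon).$$

The last factor is upper triangular and does not affect the flag. The middle factor has entries $\varepsilon^{j-r}(L_\varepsilon)_{jr}$ for $j\ge r$, so it tends to $I$. Thus $[O_i]$ is a limit of flags in $T_\varepsilon\mathcal Y$. Along a common subsequence this holds for every $i$, with the same $T_\varepsilon$. This contradicts the choice of the $O_i$. □

**Theorem 4.2.** *Every tuple can be brought to the form (1.1) by a linear change of coordinates if and only if $d=1$, $m\le2$, or $(d,m)=(2,3)$. In all other cases, every finite stencil has a nonempty open set of obstructed tuples.*

**Proof.** Sufficiency is Proposition 3.4. If $\mathcal V$ is finite, so is $\mathcal Y$. Scalars act trivially on flags, so $\dim\mathcal Z\le d^2-1$. For $d\ge2$, this is less than $m\binom d2$ exactly when $md>2(d+1)$. That inequality holds for $d=2$, $m\ge4$, and for $d\ge3$, $m\ge3$. Apply Lemma 4.1. □

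**Theorem 4.3.** *Let $1\le k<d$ and $n=d-k+1$. If $m\binom n2>d(d-1)$, then a nonempty open set of tuples is obstructed for $\mathcal W_k$.*

**Proof.** Consider a flag in $\mathcal Y$, and fix its first $r-1$ subspaces, the last of which we call $N$. The next subspace is determined by the image of a vector of $\widehat{\mathcal W}_k$ in the projective space of $\mathbb R^d/N$. These images lie in a finite union of projective subspaces of dimension at most $\min\{k-1,d-r\}$. Hence

$$\dim\mathcal Y\le\sum_{r=1}^d\min\{k-1,d-r\}=\binom d2-\binom n2 .$$

Invertible diagonal matrices preserve $\mathcal Y$. In the definition of $\mathcal Z$ we may therefore assume that $T$ has unit columns, which leaves $d(d-1)$ parameters. Thus

$$\dim\mathcal Z\le d(d-1)+m\binom d2-m\binom n2<m\binom d2,$$

and Lemma 4.1 applies. □

Let $k^*(d,m)$ be the least $k$ such that every tuple fits $\mathcal W_k$.

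**Corollary 4.4.** *We have $k^*(d,m)>(1-\sqrt{2/m})\,d$. If $m\to\infty$ and $m/d^2\to0$, then*

$$d-k^*(d,m)=(1+o(1))\,d\sqrt{2/m}.$$

**Proof.** Theorem 4.3 gives $m(d-k^*)^2\le2d(d-1)<2d^2$. For the reverse bound, fix $0<\eta<1$ and take $n=\lfloor(1-\eta)d\sqrt{2/m}\rfloor$. Then $n\to\infty$ and $n/d\to0$. So Theorem 3.7 eventually applies and gives $d-k^*\ge n-1$. □

### 4.2. Nearly isotropic regimes

The tuples above may be very badly conditioned. We now find obstructed triples near the identity. Put

$$\ell(d,2)=2,\qquad \ell(d,k)=k\log(ed/k)\quad\text{for }3\le k\le d.$$

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. If $0<\varepsilon\le1/2$, $2\le k\le d$ and $\ell(d,k)\le c\varepsilon^2d$, then some triple with $\|C(i)-I\|\le\varepsilon$, $i=1,2,3$, is obstructed for $\mathcal W_k$.*

We use two published results.

**(F1)** Any $M\ge D$ real polynomials of degree at most 4 in $D$ variables realize at most $(32eM/D)^D$ sign vectors in $\{-,0,+\}^M$. This is Warren's bound [19], in the form given by Alon [20].

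**(F2)** There is an absolute $\kappa\ge1$ such that a symmetric $d\times d$ matrix, whose entries on and above the diagonal are independent, centered and in $[-1,1]$, has norm at most $\kappa\sqrt d$ with probability at least $0.9$ [21, Corollary 4.4.8].

**Proof. Step 1: Candidates.** Let $L$ be a positive integer, to be fixed as an absolute constant in Step 3. Consider all triples $\mathbf W=(W_1,W_2,W_3)$ of symmetric matrices with zero diagonal and entries in $\{-L,\dots,L\}$. Put

$$\eta=\frac{\varepsilon}{\kappa L\sqrt d},\qquad C(i)=I+\eta W_i,\qquad N=\Big\lceil\frac{240\kappa^2L^2d}{\varepsilon^2}\Big\rceil,\qquad c=\frac1{7230\kappa^2L^2}.$$

The hypothesis gives $d\ge5$ and

$$3Nk\le3N\ell(d,k)\le d^2/10. \tag{4.1}$$

By (F2), at least 70% of the triples $\mathbf W$ satisfy $\max_i\|C(i)-I\|\le\varepsilon$. It suffices to show that fewer than half of all triples have $\delta_{\mathcal W_k}(\mathbf C)=0$.

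**Step 2: A short approximate description.** Suppose that $\delta_{\mathcal W_k}(\mathbf C)=0$. Take $\widetilde C(i)\in T\mathcal K(\mathcal W_k)T'$ as close to $C(i)$ as we wish. We apply Maurey's sampling argument [22].

Write $\widetilde C(i)=\sum_ax_ax_a'$ with nonzero $x_a\in T\widehat{\mathcal W}_k$, and put $t=\operatorname{tr}\widetilde C(i)$. Let $x$ equal $\sqrt t\,x_a/|x_a|$ with probability $|x_a|^2/t$. Then $\mathbb E\,xx'=\widetilde C(i)$ and $\|xx'\|_F=t$. The average of $N$ independent copies of $xx'$ has mean squared Frobenius error at most $t^2/N$. Since $\operatorname{tr}C(i)=d$, there are $z_{ia}\in\widehat{\mathcal W}_k$ such that

$$\widehat C(i)=\sum_{a=1}^N(Tz_{ia})(Tz_{ia})',\qquad \|\widehat C(i)-C(i)\|_F^2\le 2d^2/N. \tag{4.2}$$

Round each off-diagonal entry of $\widehat C(i)/\eta$ to the nearest element of $\{-L,\dots,L\}$, rounding ties upward. Call the resulting triple $\widehat{\mathbf W}$. Each position above the diagonal at which $\widehat W_i$ and $W_i$ differ contributes at least $\eta^2/2$ to the squared error in (4.2). So the total number of such positions in the three matrices is at most

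$$\frac{12d^2}{N\eta^2}\le\frac{d^2}{20}. \tag{4.3}$$

**Step 3: Counting descriptions.** Choose a $k$-element set containing the support of each $z_{ia}$. The order of the terms in (4.2) is irrelevant, so we count three multisets of $N$ such sets.

- For $k\ge3$, there are at most $\binom dk^{3N}\le e^{3N\ell(d,k)}$ choices.
- For $k=2$, there are at most $(2^{N+d^2/2})^3$ choices.

By (4.1), both numbers are at most $4^{d^2}$.

Fix these sets. The entries of $\widehat C(i)$ are then polynomials of degree 4 in the entries of $T$ and the $z_{ia}$. The number of variables is $D=d^2+3Nk\in[d^2,1.1d^2]$. The triple $\widehat{\mathbf W}$ is determined by the signs of

$$\widehat C(i)_{jr}-\eta(b+\tfrac12),\qquad i\le3,\quad j<r,\quad b=-L,\dots,L-1.$$

There are at most $3Ld^2$ of these polynomials. By (F1), they produce at most $(96eL)^{1.1d^2}$ triples $\widehat{\mathbf W}$. This bound covers all $T$ at once, with no restriction on conditioning.

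By (4.3), each $\widehat{\mathbf W}$ accounts for at most $2^{1.5d^2}(3L)^{d^2/20}$ triples $\mathbf W$. Hence at most $(A\,L^{1.15})^{d^2}$ triples have $\delta_{\mathcal W_k}=0$, where $A$ is an absolute constant independent of $L$. The total number of triples is $(2L+1)^{3d(d-1)/2}\ge L^{1.2d^2}$, because $d\ge5$. With $L=\lceil(2A)^{20}\rceil$, the proportion is at most $2^{-d^2}$. □

For comparison, here is what holds with no change of coordinates. It is a standard block dominance argument in the spirit of [23].

**Proposition 4.6.** *Let $\|C-I\|\le\varepsilon\le1/2$. If $\varepsilon\le d^{-1/2}$, then $C\in\mathcal K(\mathcal D)$. If $4\varepsilon^2d+2\le k\le d$, then $C\in\mathcal K(\mathcal W_k)$.*

**Proof.** Put $E=C-I$. Each row of $E$ has absolute sum at most $\varepsilon\sqrt d$, which gives the first assertion.

For the second, split the coordinates into at most $b=\lfloor\varepsilon^{-2}\rfloor$ groups of size at most $\lceil d/b\rceil\le k/2$. Let $E_{ar}$ be the blocks of $E$, and put $S_{ar}=(E_{ar}E_{ar}')^{1/2}$. For $a<r$, the matrix

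$$\begin{pmatrix}S_{ar}&E_{ar}\\E_{ra}&S_{ra}\end{pmatrix}$$

is positive semidefinite, by the singular value decomposition, and it involves at most $k$ coordinates. Subtracting all these matrices from $C$ leaves a block diagonal matrix whose $a$th block dominates $I-\sum_rS_{ar}$. For a unit vector $x$ supported in group $a$,

$$\sum_rx'S_{ar}x\le\sum_r|E_{ar}'x|\le\sqrt b\,|Ex|\le1.$$

So the remaining blocks are positive semidefinite. □

Since $\mathcal D\subset\mathcal W_2$, the largest distance from $I$ that guarantees coordinates satisfying (1.1) has order $d^{-1/2}$ for every $m\ge3$. Up to a constant factor, three regimes are as hard as arbitrarily many.

Theorem 4.5 also gives an absolute $c'>0$ such that every width $2\le k\le c'\varepsilon^2d/\log(1/\varepsilon)$ fails for some triple within distance $\varepsilon$ of $I$. This matches Proposition 4.6 up to a factor of order $\log(1/\varepsilon)$. For $\varepsilon=1/2$, the condition numbers are at most 3 and the required width is proportional to $d$.

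## 5. Nonconvergence of the value functions

Lemma 3.3 leaves open the possibility that a chain with the wrong local covariances converges anyway, for instance through rapid oscillation of its coefficients. We exclude this by running the test-function argument of Barles and Souganidis [24] in reverse.

**Theorem 5.1.** *Assume* (H), *and let $\mathbf C$ be obstructed for a stencil $\mathcal V$. There is a Lipschitz running cost $H$ such that every $\mathcal V$-scheme satisfies*

$$\liminf_{h\to0}\ \max_{y\in S_h\cap\mathcal O,\ i\in\mathcal M}|V^h(y,i)-V(y,i)|>0.$$

*The same $H$ serves for all schemes, and a scheme may depend on $H$.*

**Proof. Step 1: The cost.** Put $\delta=\delta_{\mathcal V}(\mathbf C)$ and $\rho=\delta/(6\max_i\operatorname{tr}C(i))$. Choose finitely many symmetric matrices $\Gamma_p$ such that, for every symmetric $\Gamma$ with $\|\Gamma\|_F=1$, some $p$ satisfies $\|\Gamma_p-\Gamma-2\rho I\|\le\rho$.

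Take small disjoint closed balls $\mathcal B_p\subset\mathcal O$ with centers $y_p$. Using cutoff functions, choose $\psi\in C_c^\infty(\mathcal O)$ with $\psi\le0$ and

$$\psi(y)=-1+\tfrac12(y-y_p)'\Gamma_p(y-y_p)\quad\text{on }\mathcal B_p.$$

Let $H(y,i)=\lambda(i)\psi(y)-\mathcal L\psi(y,i)$. By Dynkin's formula, the cost of a stopping time $\tau\le\tau_0$ is

$$\psi(x)-\mathbb E_{x,i}\big[e^{-\Lambda(\tau)}\psi(X(\tau));\ \tau<\infty\big].$$

This is at least $\psi(x)$, with equality for $\tau=\tau_0$. Hence $V(x,i)=\psi(x)$.

**Step 2: A separating quadratic.** Suppose that for some scheme, the maximal error $e_h$ tends to zero along a sequence. For each $h$, some $C(i)$ is at distance at least $\delta$ from the closed convex cone $T_h\mathcal K(\mathcal V)T_h'$. Projection onto this cone gives a symmetric $\Gamma^h$ with $\|\Gamma^h\|_F=1$ and

$$\operatorname{tr}(\Gamma^hC(i))\le-\delta,\qquad z'\Gamma^hz\ge0\quad\text{for all }z\in T_h\mathcal V. \tag{5.1}$$

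Choose $p$ for $\Gamma^h$ as in Step 1, and pass to a subsequence on which $i$ and $p$ are fixed. Then $\rho I\preceq\Gamma_p-\Gamma^h\preceq3\rho I$, so $\operatorname{tr}(\Gamma_pC(i))\le-\delta/2$. Since $\psi(y_p)=-1$ and $\nabla\psi(y_p)=0$,

$$H(y_p,i)\ge-\lambda(i)+\delta/4. \tag{5.2}$$

**Step 3: The dynamic programming equation.** Put $\varphi_h(y)=-1+\frac12(y-y_p)'\Gamma^h(y-y_p)$. Let $y^h$ minimize $V^h(\cdot,i)-\varphi_h$ over $S_h\cap\mathcal B_p$. On $\mathcal B_p$,

$$\tfrac12\rho|y-y_p|^2\le\psi-\varphi_h\le\tfrac32\rho|y-y_p|^2 .$$

The grids become dense and $e_h\to0$, so $y^h\to y_p$ and $V^h(y^h,i)\to-1$. For small $h$, every step from $y^h$ stays in $\mathcal B_p$, and the minimum in (3.2) at $(y^h,i)$ is attained by its first term.

Write $\Delta t=\Delta t^h(y^h,i)$ and $\mathbb E=\mathbb E_{y^h,i}$. Since $\psi$ does not depend on the regime, a switch changes $V^h$ by at most $2e_h$. The minimality of $y^h$, together with (3.1) and (5.1), gives

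$$
\begin{aligned}
\mathbb E V^h(\xi_1^h,\alpha_1^h)-V^h(y^h,i)
&\ge\mathbb E[\varphi_h(\xi^h_1)-\varphi_h(y^h)]-2Ke_h\Delta t\\
&=(y^h-y_p)'\Gamma^h\,\mathbb E\Delta\xi^h+\tfrac12\mathbb E[(\Delta\xi^h)'\Gamma^h\Delta\xi^h]-2Ke_h\Delta t\\
&\ge-K(|y^h-y_p|+2e_h)\Delta t .
\end{aligned}
$$

Substituting in (3.2) yields

$$\frac{1-e^{-\lambda(i)\Delta t}}{\Delta t}\,V^h(y^h,i)\ge H(y^h,i)-o(1).$$

In the limit, $-\lambda(i)\ge H(y_p,i)$. This contradicts (5.2). □

## 6. An example and remarks

### 6.1. Example

**Example 6.1** (*Four regimes in the plane*). Let $C(1),\dots,C(4)$ each have eigenvalues 26 and 1, with major axes at the angles $0$, $\pi/8$, $\pi/2$ and $5\pi/8$. Any three of them fit $\mathcal D$, by Proposition 3.4. We show that the four together are obstructed.

Suppose that they fit with $T=(t_1\ t_2)$. Each $C(i)$ is then a nonnegative combination of the matrices $tt'$ for

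$$t\in\{t_1,\ t_1+t_2,\ t_2,\ t_2-t_1\}.$$

Comparing the variances along the two axes of $C(i)$ shows that one of these four lines is within the angle $\arctan(26^{-1/2})<\pi/16$ of its major axis. The major axes are at least $\pi/8$ apart, so different regimes use different lines.

Let $\theta_1<\dots<\theta_4$ be the angles of these lines, taken near the four given angles. Then $\theta_2-\theta_1$ and $\theta_4-\theta_3$ lie in $(0,\pi/4)$, while $\theta_3-\theta_2$ and $\theta_4-\theta_1$ lie in $(\pi/4,3\pi/4)$. Hence

$$\sin(\theta_2-\theta_1)\sin(\theta_4-\theta_3)<\tfrac12<\sin(\theta_3-\theta_2)\sin(\theta_4-\theta_1).$$

The four lines occur in the cyclic order displayed above, or its reverse, and neighboring vectors have determinant $\pm\det T$. So both products equal $(\det T)^2$ divided by the product of the four lengths, a contradiction.

The argument survives small perturbations of the matrices, so the tuple is obstructed. By Theorem 5.1, there is a stopping problem for this system on which no $\mathcal D$-scheme, on any lattice, converges uniformly.

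### 6.2. Final remarks

A nonlinear change of coordinates acts on the covariances at each point through one Jacobian. It therefore cannot restore (1.1) for an obstructed tuple. For state-dependent coefficients, an obstruction at a single point has the same effect. Our positive results, in contrast, assume constant $G(i)$. They give local consistency, with no bound on the conditioning of the lattice.

The common grid is essential to the obstructions. One can instead give regime $i$ its own lattice $hG(i)\mathbb Z^d$ and, at a switch, round the state to the new lattice at random without bias. The rounding has size $O(h)$ and probability $O(\Delta t^h)$, so local consistency is preserved. Our results show that, for three or more regimes in high dimension, some such departure from the product grid is needed in general if the width is to stay small.

We have not determined the limit of $k^*(d,m)/d$ for fixed $m\ge3$. For three regimes,

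$$(1-\sqrt{2/3})\,d<k^*(d,3)\le(d+3)/2.$$

The upper bound follows from the block Lanczos construction. Normalize $C(3)=I$, and choose an orthonormal basis with $C(1)u_l,\,C(2)u_l\in\operatorname{span}(u_1,\dots,u_{2l+1})$ whenever $2l+1\le d$. In this basis, the $l$th column of each Cholesky factor is supported in rows $l,\dots,\min\{2l+1,d\}$. Corollary 4.4 suggests that $1-\sqrt{2/m}$ is the true limit for every $m$. Finally, the constant in Theorem 4.5 is extremely small, and explicit well-conditioned triples requiring large width would be of interest.
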